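\documentclass[twocolumn,10pt,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Smt}{S^{\mathsf{mt}}}
\newcommand{\hSmt}{\widehat{S}^{\mathsf{mt}}}
\newcommand{\rms}[1]{\|#1\|_{\mathsf{rms}}}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{A Short Proof of the Bias and Variance Bounds for Multitaper
Estimation from Spiking Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectrum of a latent process that drives neuronal spiking can be
estimated by applying the multitaper method to the empirical log-odds of
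the spike counts. Rupasinghe and Babadi showed that, with $K$ time bins
and $L$ trials, the bias and standard deviation of this estimate exceed
those of the direct multitaper estimate by at most
$\mathcal{O}(K\log L/\sqrt{L})$. In this paper, we give a short,
self-contained proof of their theorem. A Chernoff bound and a coupling
produce a single mean-square estimate, from which both bounds follow by
the triangle inequality. The proof recovers the original explicit
constants, removes the factor $\log L$, and accounts for the effect of
conditioning on the law of the latent process.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pike} trains carry only indirect information on the
rhythms that modulate them, since each time bin yields one binary outcome
per trial. One may reconstruct the latent process with a state-space model
and then estimate its spectrum \cite{Smith}, or infer the spectrum from
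the spikes themselves \cite{Miran,DasSpike}. In the second line of work,
Rupasinghe and Babadi \cite{RB} adapted the multitaper method
\cite{Thomson} to Bernoulli observations with a logistic link. Their main
theorem \cite[Theorem~1]{RB} bounds the extra bias and variance incurred
by observing spikes in place of the latent process.

The proof in \cite[Appendix~A]{RB} is the only one known to us, and all
our comparisons refer to that arXiv text. It first builds a linear
envelope for the error of the logit function, by a convexity analysis on
three intervals. It then expands the spectral estimate into a double sum,
and bounds the diagonal and off-diagonal terms separately. The variance
requires a further computation of this kind for the squared error, of
which only the outcome is recorded there.

In this work, we dispense with the envelope, the expansions and the
separate variance computation. The log-odds are the natural parameter of
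the Bernoulli family, so Chernoff's method bounds their error directly. We
then couple the latent process with a vector that has exactly the
conditional law appearing in the theorem. Since a multitaper estimate is
the squared norm of a linear contraction of its input, one inequality
transfers the error to the spectral domain, for the bias and the variance
at once.

The individual tools are classical. Lemma~\ref{lem} is Chernoff's bound
\cite{Chernoff} in its exponential-family form (see
\cite[Lemma~7]{Kawakita} and \cite[Theorem~2(a)]{Walther}), followed by
Taylor's formula. Treating a rare event by a crude bound is the usual way
to obtain moments in the delta method \cite[Sec.~27.7]{Cramer}, and
redrawing outside an event is a standard coupling (see \cite{Lindvall} for
the method). Comparing with the direct estimate in mean square is already
the starting point of the variance bound in \cite{RB}. Our contribution is
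the short route that these tools give when combined, and every step of it
is proved below.

Sections~\ref{sec:prob} and \ref{sec:est} set up the model and the
estimator. Section~\ref{sec:analysis} states the results and relates them
to \cite{RB}, and Section~\ref{sec:con} concludes. The proofs are in the
appendices.

\section{Problem Formulation}\label{sec:prob}

Let $\bx=[x_1,\cdots,x_K]^\top$ consist of $K$ samples of a real
second-order stationary process with power spectral density $S(\omega)$.
Given $\bx$, the observations are independent variables
\begin{equation}\label{eq:model}
n_k^{(l)}\sim\operatorname{Bernoulli}(\lambda_k),\qquad
\lambda_k=\frac{1}{1+e^{-x_k}},
\end{equation}
for bins $1\le k\le K$ and trials $1\le l\le L$. The ensemble means and
the empirical log-odds are
\begin{equation*}
\overline{n}_k:=\frac1L\sum_{l=1}^L n_k^{(l)},\qquad
\widehat{x}_k:=\logit(\overline{n}_k)
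=\log\frac{\overline{n}_k}{1-\overline{n}_k},
\end{equation*}
where $\logit(0):=-\infty$ and $\logit(1):=+\infty$. The task is to
estimate $S(\omega)$ from
$\widehat{\bx}=[\widehat{x}_1,\cdots,\widehat{x}_K]^\top$. We write
$\|\cdot\|$ for the Euclidean norm, and $\rms{Y}:=(\E|Y|^2)^{1/2}$ for a
scalar random variable $Y$.

\section{Multitaper Estimate of the Spectral Density}\label{sec:est}

Let $\nu^{(1)},\cdots,\nu^{(P)}\in\mathbb{R}^K$ be tapers of unit norm,
such as the discrete prolate spheroidal sequences \cite{Slepian}. Fix a
frequency $\omega$, and let $\bT$ be the $P\times K$ matrix with entries
$P^{-1/2}\nu_k^{(p)}e^{-i\omega k}$. The direct multitaper estimate, which
requires access to $\bx$, is
\begin{equation*}
\Smt(\omega):=\frac1P\sum_{p=1}^P
\bigg|\sum_{k=1}^K\nu_k^{(p)}x_ke^{-i\omega k}\bigg|^2=\|\bT\bx\|^2 .
\end{equation*}
Each row of $\bT$ has norm $P^{-1/2}$, so the Cauchy--Schwarz inequality
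gives
\begin{equation}\label{eq:contr}
\|\bT\mathbf{v}\|\le\|\mathbf{v}\|\qquad
\text{for all }\mathbf{v}\in\mathbb{R}^K .
\end{equation}
No other property of the tapers will be needed.

\section{Theoretical Analysis}\label{sec:analysis}

We work under the two assumptions of \cite{RB}.

\emph{Assumption (1).} The estimate from spiking observations has the
plug-in form $\hSmt(\omega):=\|\bT\widehat{\bx}\|^2$, which is reached in
\cite{RB} through a saddle point approximation.

\emph{Assumption (2).} There is a constant $B$ with $|x_k|\le B$ for all
$k$. Moments of $\hSmt(\omega)$ are taken conditionally on the event
$A:=\{0<\overline{n}_k<1\text{ for all }k\}$, on which it is defined:
\begin{align*}
\bias_A(\hSmt(\omega))&:=\E[\hSmt(\omega)\,|\,A]-S(\omega),\\
\Var_A(\hSmt(\omega))&:=\Var(\hSmt(\omega)\,|\,A).
\end{align*}
Without a subscript, the bias and variance are unconditional.

\begin{thm}[Univariate Case]\label{thm}
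Let Assumptions (1) and (2) hold, and let $L\ge2$ be large enough that
\begin{equation}\label{eq:L}
L\ge 8e^{B+1}\log(KL^4).
\end{equation}
Put $m:=7e^{B/2}/\sqrt{L}$ and $\Delta:=Km(2B+m)$. Then, for every
$\omega$,
\begin{align}
|\bias_A(\hSmt(\omega))|&\le\Delta+|\bias(\Smt(\omega))|,
\label{eq:bias}\\
\Var_A(\hSmt(\omega))&\le
\Big\{\Delta+\sqrt{\Var(\Smt(\omega))}\Big\}^2.\label{eq:var}
\end{align}
Moreover, with $\delta:=(1+e^B)\log L/\sqrt{L}$,
\begin{equation}\label{eq:g}
\Delta\le gK\frac{\log L}{\sqrt{L}},\qquad g:=4(1+e^B)(B+\delta).
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\noindent{\bf Remark 1.} Theorem~1 of \cite{RB} asserts
Eqs.~(\ref{eq:bias}) and (\ref{eq:var}) for sufficiently large $L$, with
$g_1K\log L/\sqrt{L}$ and $g_2K\log L/\sqrt{L}$, respectively, in place of
$\Delta$. The constants given in its proof satisfy
\begin{equation}\label{eq:orig}
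\begin{split}
g_1&\ge 8(1+e^B)(B+2\delta)\ge g,\\
g_2&\ge 4(1+e^B)\sqrt{4(B+\delta)^2-B^2}\ge g.
\end{split}
\end{equation}
For any $B$ and $K$, Eq.~(\ref{eq:L}) holds for all large $L$. Hence
Theorem~\ref{thm} implies the original theorem with its explicit
constants.

\smallskip
\noindent{\bf Remark 2.} For fixed $B$ we have
$\Delta=\mathcal{O}(K/\sqrt{L})$, with no logarithm. For fixed $K$ and
$B\le\epsilon\log L$ with $\epsilon<1$, Eq.~(\ref{eq:L}) still holds for
large $L$, and $\Delta=\mathcal{O}(L^{-(1-\epsilon)/2}\log L)$. The
corresponding remark in \cite{RB} requires $\epsilon<1/2$.

\smallskip
The same proof applies to cross-spectra. For a complex variable $Y$, we
take $\Var(Y):=\E|Y-\E Y|^2$.

\begin{corollary}[Stationary Multivariate Case]\label{cor1}
Let $\bx_1,\cdots,\bx_J$ be jointly stationary processes of length $K$,
each bounded by $B$ and observed as in Eq.~(\ref{eq:model}). Let $A$ be
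the event that all $JK$ ensemble means lie in $(0,1)$. Suppose that
$L\ge2$ satisfies Eq.~(\ref{eq:L}) with $JK$ in place of $K$. Then
Eqs.~(\ref{eq:bias})--(\ref{eq:g}) hold, with the same $\Delta$, for the
cross-spectral estimates
\begin{equation*}
\hSmt_{j,j'}:=(\bT\widehat{\bx}_{j'})^H\bT\widehat{\bx}_j,\qquad
\Smt_{j,j'}:=(\bT\bx_{j'})^H\bT\bx_j .
\end{equation*}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

This contains \cite[Corollary~1]{RB}, whose constants are the middle
expressions in Eq.~(\ref{eq:orig}).

The term $\log K$ in Eq.~(\ref{eq:L}) comes from conditioning on all bins
together. Since $\Pb(A)\le(1-2^{1-L})^K$, the event $A$ can be likely only
if $L$ grows at least logarithmically in $K$. The computation in \cite{RB}
estimates this probability for one bin, and leaves the law of $\bx$
unchanged by the conditioning. If the conditioning is defined in that way,
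or is avoided by clipping as suggested in \cite{RB}, our threshold is also
free of $K$.

\begin{corollary}[Thresholds Independent of $K$]\label{cor2}
Eq.~(\ref{eq:L}) may be replaced by $L\ge32e^{B+1}\log L$ in each of the
following variants of Theorem~\ref{thm}:
\begin{enumerate}
\item[(i)] The moments of $\hSmt(\omega)$ are computed under the
expectation $\E\big[\E[\,\cdot\,|\,\bx,A]\big]$, in which $\bx$ keeps its
original law.
\item[(ii)] Each $\widehat{x}_k$ is clipped to $[-B,B]$, and all moments
are unconditional.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

The bias and variance bounds of Rupasinghe and Babadi are two consequences
of one mean-square estimate. That estimate uses only the curvature of the
Bernoulli log-partition function and the normalization of the tapers.
Stationarity serves only to define the target $S(\omega)$. As in
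\cite{RB}, the theorem concerns the plug-in estimate of Assumption~(1). We
have not revisited the quasi-stationary extension
\cite[Corollary~2]{RB}, which rests in addition on the state-space
analysis of \cite{DasDyn}.

\appendices

\section{Proof of Theorem \ref{thm}}\label{app:A}

Let $a:=L/(8e^{B+1})$. Eq.~(\ref{eq:L}) says that $a\ge\log(KL^4)$, which
exceeds $1$ because $L\ge2$. Hence
\begin{equation}\label{eq:cons}
Ke^{-a}\le L^{-4},\qquad \log L\ge B+\log(8e)\ge B+3 .
\end{equation}
We begin with the error in a single bin.

\begin{lemma}\label{lem}
For every $k$ and $0<t\le1$,
\begin{equation*}
\Pb(|\widehat{x}_k-x_k|\ge t)\le2e^{-at^2}.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
Let $\psi(y):=\log(1+e^y)$. Then $\psi'$ is the increasing inverse of
$\logit$, and
\begin{equation*}
\psi''(y)=e^{-|y|}/(1+e^{-|y|})^2\ge e^{-|y|}/4 .
\end{equation*}
If $|\widehat{x}_k-x_k|\ge t$, with $\widehat{x}_k$ finite or not, then
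$s\overline{n}_k\ge s\psi'(x_k+s)$ for $s=t$ or for $s=-t$. By
Eq.~(\ref{eq:model}),
$\E[e^{sL\overline{n}_k}|\,\bx]=e^{L\{\psi(x_k+s)-\psi(x_k)\}}$. For
either sign of $s$, we thus have
\begin{align*}
\Pb\big(s\overline{n}_k&\ge s\psi'(x_k+s)\,\big|\,\bx\big)\\
&\overset{(a)}{\le}e^{-L\{\psi(x_k)-\psi(x_k+s)+s\psi'(x_k+s)\}}\\
&\overset{(b)}{=}e^{-Lt^2\psi''(\zeta)/2}\;\le\;e^{-at^2},
\end{align*}
where $(a)$ is Markov's inequality, and $(b)$ is Taylor's formula at
$x_k+s$, with an intermediate point satisfying $|\zeta|\le B+1$. Summing
over the two signs and averaging over $\bx$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $G$ be the event that $|\widehat{x}_k-x_k|\le1$ for all $k$. Then
$G\subseteq A$, and $\Pb(G^c)\le2Ke^{-a}\le2L^{-4}$ by Lemma~\ref{lem} and
Eq.~(\ref{eq:cons}). In particular, $\Pb(A)>0$.

Set $\bz:=\widehat{\bx}$ on $A$. On $A^c$, let $\bz$ be an independent
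draw from the law of $\widehat{\bx}$ given $A$. Conditionally on either
event, $\bz$ has this law, so it also has it unconditionally. The mean and
variance of $Z:=\|\bT\bz\|^2$ are therefore those of $\hSmt(\omega)$ given
$A$.

Put $\bd:=\bz-\bx$. On $A$ we have $1/L\le\overline{n}_k\le1-1/L$, so
$|z_k|\le\log L$ always. By Eq.~(\ref{eq:cons}),
$|d_k|\le2\log L\le2\sqrt{L}$. On $G$ we have $d_k=\widehat{x}_k-x_k$ and
$|d_k|\le1$. Integrating the tail bound of Lemma~\ref{lem} gives
\begin{align}
\E[d_k^4]&\le\int_0^1 4t^3\cdot2e^{-at^2}\,dt+16L^2\,\Pb(G^c)\nonumber\\
&\le\frac{4}{a^2}+\frac{32}{L^2}
\le\frac{(256e^2+32)\,e^{2B}}{L^2}\le m^4.\label{eq:four}
\end{align}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:d}
\E\|\bd\|^4\le K\sum_{k=1}^K\E[d_k^4]\le K^2m^4,\quad
\E\|\bd\|^2\le Km^2 .
\end{equation}

Write $Y:=\Smt(\omega)=\|\bT\bx\|^2$. Since $Z=\|\bT\bx+\bT\bd\|^2$ and
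$\|\bx\|\le B\sqrt{K}$, Eq.~(\ref{eq:contr}) gives
$|Z-Y|\le2B\sqrt{K}\,\|\bd\|+\|\bd\|^2$. Thus, by Eq.~(\ref{eq:d}),
\begin{equation}\label{eq:ms}
\rms{Z-Y}\le2BKm+Km^2=\Delta .
\end{equation}
The absolute mean and the standard deviation of $Z-Y$ are both at most
$\rms{Z-Y}$. The triangle inequality now yields
\begin{align*}
|\E Z-S(\omega)|&\le\Delta+|\E Y-S(\omega)|,\\
\sqrt{\Var(Z)}&\le\Delta+\sqrt{\Var(Y)},
\end{align*}
which are Eqs.~(\ref{eq:bias}) and (\ref{eq:var}).

Finally, $1+e^B\ge2e^{B/2}$ and $\log L\ge3$ give $m\le2\delta$. Hence
$\Delta\le4K\delta(B+\delta)$, which is Eq.~(\ref{eq:g}).
\end{proof}

\section{Proof of Corollaries \ref{cor1} and \ref{cor2}}\label{app:B}

\begin{proof}[Proof of Corollary \ref{cor1}]
Define $G$ and the coupling of Appendix~\ref{app:A} for all $JK$
coordinates together. Again $\Pb(G^c)\le2L^{-4}$, so each
$\bd_j:=\bz_j-\bx_j$ satisfies Eq.~(\ref{eq:d}). For
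$Z:=(\bT\bz_{j'})^H\bT\bz_j$ and $Y:=\Smt_{j,j'}$, Eq.~(\ref{eq:contr})
gives
\begin{equation*}
|Z-Y|\le B\sqrt{K}\,(\|\bd_j\|+\|\bd_{j'}\|)+\|\bd_j\|\,\|\bd_{j'}\| .
\end{equation*}
The last term is at most $(\|\bd_j\|^2+\|\bd_{j'}\|^2)/2$. Hence
Eq.~(\ref{eq:ms}) holds, and the proof ends as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
The hypothesis gives Eq.~(\ref{eq:cons}) with $1$ in place of $K$.

For (i), keep $z_k:=\widehat{x}_k$ when it is finite. Otherwise, redraw it
independently from its law given $\bx$ and $0<\overline{n}_k<1$. The bins
are independent given $\bx$, so the law of $\bz$ given $\bx$ is that of
$\widehat{\bx}$ given $\bx$ and $A$. For (ii), let $z_k$ be the clipped
value of $\widehat{x}_k$.

In both cases $|d_k|\le\min\{|\widehat{x}_k-x_k|,\,2\log L\}$. Thus
Eq.~(\ref{eq:four}) holds with $G$ replaced by the single-bin event
$\{|\widehat{x}_k-x_k|\le1\}$, whose complement has probability at most
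$2e^{-a}\le2L^{-4}$. The remainder of Appendix~\ref{app:A} is unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Smith}
A.~C. Smith and E.~N. Brown, ``Estimating a state-space model from point
process observations,'' \emph{Neural Comput.}, vol.~15, pp. 965--991,
2003.

\bibitem{Miran}
S.~Miran, P.~L. Purdon, E.~N. Brown, and B.~Babadi, ``Robust estimation of
sparse narrowband spectra from neuronal spiking data,'' \emph{IEEE Trans.
Biomed. Eng.}, vol.~64, no.~10, pp. 2462--2474, 2017.

\bibitem{DasSpike}
P.~Das and B.~Babadi, ``Multitaper spectral analysis of neuronal spiking
activity driven by latent stationary processes,'' arXiv:1906.08451, 2019.

\bibitem{RB}
A.~Rupasinghe and B.~Babadi, ``Multitaper analysis of evolutionary spectra
from multivariate spiking observations,'' arXiv:1906.09359, 2019.

\bibitem{Thomson}
D.~J. Thomson, ``Spectrum estimation and harmonic analysis,'' \emph{Proc.
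IEEE}, vol.~70, no.~9, pp. 1055--1096, 1982.

\bibitem{Chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a
hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.},
vol.~23, no.~4, pp. 493--507, 1952.

\bibitem{Kawakita}
M.~Kawakita and J.~Takeuchi, ``Minimum description length principle in
supervised learning with application to lasso,'' arXiv:1607.02914, 2016.

\bibitem{Walther}
G.~Walther, ``Tail bounds for empirically standardized sums,''
arXiv:2109.06371, 2021.

\bibitem{Cramer}
H.~Cram\'er, \emph{Mathematical Methods of Statistics}. Princeton
University Press, 1946.

\bibitem{Lindvall}
T.~Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{Slepian}
D.~Slepian, ``Prolate spheroidal wave functions, Fourier analysis, and
uncertainty---V: The discrete case,'' \emph{Bell Syst. Tech. J.}, vol.~57,
no.~5, pp. 1371--1430, 1978.

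\bibitem{DasDyn}
P.~Das and B.~Babadi, ``Dynamic Bayesian multitaper spectral analysis,''
\emph{IEEE Trans. Signal Process.}, vol.~66, no.~6, pp. 1394--1409, 2018.

\end{thebibliography}

\end{document}
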